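\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textsf{\textbf{Semi-Smooth Newton on Zero-Sum Games:\\
Linear Convergence Is Guaranteed,\\ Quadratic Convergence Is Undecidable}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Gao, Lin and Kroer solve matrix games by applying a regularized semi-smooth Newton (SSN) method to a Douglas--Rachford residual, and state that it is locally quadratically convergent on every game. We ask whether, and when, the quadratic phase begins if the game has many equilibria. We first prove that the full-step method is locally linearly convergent on every game, with no regularity assumption. The order cannot be improved. The quadratic claim fails on a $3\times3$ game, and on uniformly well-conditioned $4\times5$ games the linear rate can be arbitrarily close to one. We then show that the Newton iterates can simulate any two-counter machine arbitrarily close to an equilibrium, with the quadratic phase beginning exactly when the machine halts. Hence there is one fixed game for which it is undecidable whether a given warm start leads to quadratic convergence.
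\end{abstract}

\section{Introduction to the Convergence-Order Problem}
The Nash equilibria of a two-player zero-sum game with payoff matrix $A\in\R^{n\times m}$ are the solutions of
\begin{equation}
\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay .
\end{equation}
First-order methods solve this problem cheaply to moderate accuracy. For high accuracy, \citet{Yang} propose a hybrid. It runs Predictive Regret Matching$^+$ (PRM$^+$) \citep{Farina} until the duality gap is small, lifts the resulting profile, and applies a regularized SSN method to the residual of Douglas--Rachford splitting. Their Theorem~4 asserts that the Newton phase is locally quadratically convergent on every game.

If the equilibrium is unique, the residual is affine near its zero and quadratic convergence does hold. Structured games, however, often have a continuum of equilibria. For example, if one player takes an outside option, any opposing strategy that deters the remaining actions will do. This raises the question studied here: \emph{given a game and an accurate warm start, will the Newton iteration enter a quadratic phase, and can one tell when?}

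Existing theory does not answer this. The classical SSN analysis needs nonsingular generalized Jacobians, and hence an isolated solution \citep{QiSun,Xiao}. The closest result for nonisolated solutions is that of \citet{Hu}, who obtain superlinear convergence from an error bound together with local smoothness, which strict complementarity supplies. Other fast methods for degenerate problems change the step. They solve linear programs or constrained least-squares problems \citep{FFH,FHIS}, solve proximal subproblems \citep{LeeWright}, accumulate linearizations \citep{CD}, or insert a correction step \citep{Ding}. We study the unmodified iteration. Our results are the following.

\textbf{Linear Convergence on Every Game.} Started near the solution set, the full-step method converges linearly. This holds for every choice of generalized Jacobians and every bounded sequence of damping coefficients (Theorem~\ref{thm:linear}). It needs no strict complementarity, line search or safeguarding step.

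\textbf{No Better Guarantee Is Possible.} On an explicit $3\times3$ game, the method with unit splitting parameter divides the residual by asymptotically $11$ per step, from an open set of starting points. This disproves Theorem~4 of \citet{Yang}. On a family of $4\times5$ games with bounded entries and bounded condition number, the rate is arbitrarily close to one (Theorem~\ref{thm:slow}).

\textbf{Undecidability of the Quadratic Phase.} Every two-counter machine can be compiled into an integer game so that each Newton step executes one machine step. Convergence is linear while the machine runs and quadratic once it halts (Theorem~\ref{thm:machine}). The construction extends to the full hybrid started from the uniform profile (Corollary~\ref{cor:hybrid}). Thus no decidable regularity condition describes exactly the warm starts that give fast convergence.

Simulating machines by piecewise affine maps is a classical source of undecidability \citep{Koiran,Blondel}, and we borrow the familiar idea of storing a counter $\nu$ as $2^{-\nu}$. Undecidability is also known for Newton basins of polynomials in the real-number model \citep{BSS}, and for reachability under replicator dynamics in matrix games \citep{Andrade}. In our setting the equation is monotone and the iteration provably converges. What cannot be decided is its order of convergence. We know of no earlier result of this kind for a Newton method.

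\section{Preliminaries and Technical Background}\label{sec:prelim}
We recall the residual operator and the Newton iteration, and fix a normal form for counter machines. Norms are Euclidean, and arithmetic is exact.

\subsection{Two-Player Zero-Sum Games}
Let $\mathcal S=\Delta^n\times\Delta^m$, and let $\Pi$ be the projection onto $\mathcal S$. The duality gap of a profile is
\[
\gap(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .
\]
It vanishes exactly on the polytope $\hat Z^*$ of equilibria. The condition measure $\delta(A)>0$ of \citet{Gilpin} is the largest $\delta$ such that $\delta\,\dist(\hat z,\hat Z^*)\le\gap(\hat z)$ on $\mathcal S$. An equilibrium is \emph{strictly complementary} if each player uses every pure best response. Every game has such an equilibrium \citep{GT}.

\subsection{The Douglas--Rachford Residual}
Fix $\gamma>0$. The residual of \citet{Yang} can be written as
\begin{equation}
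R(z)=(I+\gamma F)^{-1}\bigl(z-\Pi(z)+\gamma F\,\Pi(z)\bigr),\qquad
F=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix}.
\end{equation}
The \emph{lift} of a profile $\hat z$ is $(I-\gamma F)\hat z$. The map $R$ is monotone and $1$-Lipschitz, and its zero set is the polytope $Z^*=(I-\gamma F)\hat Z^*$ \citep[Lemma~1 and Theorem~1]{Yang}. Since $R$ is piecewise affine, there is $\tau>0$ with
\begin{equation}\label{eq:eb}
\|R(z)\|\ge\tau\,\dist(z,Z^*)
\end{equation}
on a neighborhood of $Z^*$ \citep{Robinson}.

For a nonempty index set $J$, put $\alpha_J(w)=(\sum_{j\in J}w_j-1)/|J|$. On the polyhedron
\begin{equation}\label{eq:cell}
w_j\ge\alpha_J(w)\quad(j\in J),\qquad w_j\le\alpha_J(w)\quad(j\notin J),
\end{equation}
the projection of $w$ onto the simplex is $[w-\alpha_J(w)\one]_+$. A \emph{cell} is a product of two such polyhedra, one for each player. The cells are full-dimensional and cover $\R^{n+m}$. On a cell, the linear part of $\Pi$ is the orthogonal projector $P$ onto the vectors that are supported on the two index sets and sum to zero in each block. The linear part of $R$ is the \emph{cell matrix}
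\begin{equation}
G=(I+\gamma F)^{-1}(I-P+\gamma FP).
\end{equation}
Every element of the generalized Jacobian $\partial R(z)$ is a convex combination of the matrices of cells containing $z$. We write $G^\dagger$ for the pseudoinverse, and $\Gamma$ for the maximum of $\|G^\dagger\|$ over all cells.

\begin{lemma}\label{lem:jac}
Let $G$ be a cell matrix and let $E$ be the orthogonal projector onto $\ker G$.
\begin{itemize}
\item[(i)] $G$ is normal, $\|G\|\le1$, and $G+G^\top=2G^\top G$.
\item[(ii)] For $\mu>0$, we have $\|\mu(G+\mu I)^{-1}-E\|\le\Gamma\mu$ and $\|\mu(G+\mu I)^{-1}-E-\mu G^\dagger\|\le\Gamma^2\mu^2$.
\item[(iii)] If $d=(I-\gamma F)p$, then $\|Gd\|=\|p-Pd\|$.
\end{itemize}
\end{lemma}

\subsection{The Semi-smooth Newton Method}
Fix $\bar\theta>0$. A \emph{run} is a sequence generated by the update (2.4) of \citet{Yang}:
\begin{equation}\label{eq:ssn}
z_{k+1}=z_k-(G_k+\mu_kI)^{-1}r_k,\qquad r_k=R(z_k),\quad G_k\in\partial R(z_k),\quad \mu_k=\theta_k\|r_k\|.
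\end{equation}
The coefficients $\theta_k\in(0,\bar\theta]$ may be chosen by any rule. If $r_k=0$, the run stays at $z_k$. A convergent run is \emph{quadratic} if $\|r_{k+1}\|\le C\|r_k\|^2$ for some $C$ and all large $k$.

\begin{definition}
For $w\in Z^*$, let $\rho(w)>0$ be the distance from $w$ to the union of the cells that do not contain $w$. We say that $w$ \emph{traps} $z$ if $\|z-w\|<\rho(w)$.
\end{definition}

\begin{lemma}\label{lem:trap}
Suppose that $w\in Z^*$ traps $z_k$ and that $r_k\neq0$.
\begin{itemize}
\item[(i)] We have $r_k=G_k(z_k-w)$, $z_{k+1}-w=\mu_k(G_k+\mu_kI)^{-1}(z_k-w)$, and
\[
\|z_{k+1}-w\|^2\le\|z_k-w\|^2-\|z_{k+1}-z_k\|^2.
\]
In particular, $w$ traps all later iterates.
\item[(ii)] If $G_k$ is the matrix of a cell containing $z_{k+1}$, then $\|r_{k+1}\|\le\bar\theta\Gamma\|r_k\|^2$. If $w$ lies in only one cell, this bound therefore holds from step $k$ on.
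\end{itemize}
\end{lemma}

\subsection{Counter Machines}
A \emph{machine} has a finite state set $Q$ and two counters $\nu_1,\nu_2\ge0$. On input $N$ it starts in a state $s_0$ with counters $(N,0)$. Each state $s$ other than the halting state $\mathsf h$ tests a counter $i(s)$. It moves to a state $s^0\ne s$ if that counter is zero, and to a state $s^+\ne s$ otherwise. Entering a state has a fixed \emph{effect}: it increments one counter, decrements one counter, or does nothing. We write $T(N)\le\infty$ for the number of moves made before reaching $\mathsf h$.

The usual two-counter programs take this form after we insert, on every arrow of the program, a state that carries the effect of that arrow. There is a machine for which $\{N:T(N)<\infty\}$ is undecidable \citep[Chapter~14]{Minsky}.

\section{Main Results}\label{sec:main}
We first give the guarantee that holds on all games. We then identify the Newton step near certain equilibria with an orthogonal projection, and use this to build slow instances and to simulate machines. The proofs are in Appendix~\ref{app}.

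\subsection{Convergence Guarantee}
The solution nearest to an iterate need not trap it. However, some solution at a comparable distance does.

\begin{lemma}\label{lem:near}
There are $\epsilon_0>0$ and $H\ge1$ such that every $z$ with $\dist(z,Z^*)\le\epsilon_0$ is trapped by some $w\in Z^*$ with $\|z-w\|\le H\,\dist(z,Z^*)$.
\end{lemma}

This allows an argument by Fej\'er monotonicity and linear regularity, as for projection algorithms \citep{BB}, in which the reference solution changes along the run.

\begin{theorem}\label{thm:linear}
For every $A$, $\gamma$ and $\bar\theta$ there are $\epsilon,C>0$ and $q<1$ such that every run with $\dist(z_0,Z^*)\le\epsilon$ converges to some $z_\infty\in Z^*$, and
\[
\|r_k\|\le\|z_k-z_\infty\|\le Cq^k\|r_0\|\qquad\text{for all }k\ge0 .
\]
If $\Pi(z_\infty)$ is strictly complementary, in particular if the equilibrium is unique, the run is quadratic.
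\end{theorem}

\begin{remark}
The last sentence is the locally smooth case treated by \citet{Hu}. The rest needs no condition on the limit. It applies to the lift of any profile with gap at most $\epsilon\,\delta(A)/(1+\gamma\|A\|)$, so switching to Newton steps at a sufficiently small gap always gives convergence.
\end{remark}

\subsection{Linking Newton Steps to Projections}
Index the columns of $A$ as $a_0,a_1,\dots$, and let $e_0$ be the pure strategy that plays column $0$.

\begin{definition}
A profile $(x^*,e_0)$ is an \emph{outside-option equilibrium} if $a_0$ is zero on the support of $x^*$ and positive off it, and $a_j^\top x^*\le0$ for all $j$. Its \emph{tied} columns are $\mathcal T=\{j\ge1:a_j^\top x^*=0\}$.
\end{definition}

Fix such an equilibrium, with lift $z^*$. Let $U$ be the space of vectors that are supported on the support of $x^*$ and sum to zero. For $u\in U$, the lift of $(x^*+u,e_0)$ is $z^*+Lu$, where $Lu=(u,\gamma A^\top u)$. For $d=(d^x,d^y)$ and $K\subseteq\mathcal T$, put
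\[
h_j(d)=d^y_j-d^y_0,\qquad \vartheta_K(d)=\frac1{|K|+1}\sum_{j\in K}h_j(d).
\]
Thus $h_j(Lu)=\gamma a_j^\top u$. We say that $d$ \emph{selects} $K$ if
\begin{equation}\label{eq:select}
h_j(d)>\vartheta_K(d)\quad(j\in K),\qquad h_j(d)<\vartheta_K(d)\quad(j\in\mathcal T\setminus K).
\end{equation}

\begin{lemma}\label{lem:proj}
The cells containing $z^*$ are indexed by the sets $K\subseteq\mathcal T$, with column set $\{0\}\cup K$. Let $G_K$ be the matrix of cell $K$, and let $E_K$ be the orthogonal projector onto $\ker G_K$.
\begin{itemize}
\item[(i)] If $\|d\|<\rho(z^*)$, then $z^*+d$ lies in cell $K$ exactly when \eqref{eq:select} holds with weak inequalities, and then $\vartheta_K(d)\ge0$. If $d$ selects $K$, the point lies in no other cell.
\item[(ii)] If the forms $u\mapsto a_j^\top u$, $j\in K$, are linearly independent on $U$, then
\[
\ker G_K=\{Lu:\ u\in U,\ a_j^\top u=0\text{ for all }j\in K\}.
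\]
\item[(iii)] For $u\in U$, $\|G_KLu\|$ is the distance from $(0,(h_j(Lu))_{j\in K})$ to the line of constant vectors.
\item[(iv)] If $d_k=z_k-z^*$ selects $K$ and $\|d_k\|<\rho(z^*)$, then $\|d_{k+1}-E_Kd_k\|\le\bar\theta\Gamma\|d_k\|^2$.
\end{itemize}
\end{lemma}

Up to a second-order error, a Newton step moves to the nearest lifted profile at which the selected columns are tied again. If another column then becomes profitable, the threshold $\vartheta$ is positive, so the columns just tied are dropped. The method can therefore behave like alternating projections.

For the next theorem, let $f_1=(1,-1,1,-1)$, $f_2=(1,1,-1,-1)$ and $f_3=(1,-1,-1,1)$.

\begin{theorem}\label{thm:slow}
Fix any $\gamma,\bar\theta>0$, and let $A$ and $q$ be as in one of the following cases.
\begin{itemize}
\item[(i)] $A=\begin{bmatrix}0&2&-1\\0&-1&2\\0&-1&-1\end{bmatrix}$ and $q=\dfrac1{2+9\gamma^2}$.
\item[(ii)] For some $\sigma\in(0,1)$, $A$ has the five columns $0$ and $\pm f_1+cf_2+\sigma f_3$ with $c\in\{1,2\}$, and
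\[
q=\frac{1-\sigma^2}{1+(1+32\gamma^2)\sigma^2}.
\]
\end{itemize}
There is an open set of starting points, containing lifts of profiles with arbitrarily small gap, from which every run satisfies
\[
0<\|r_{k+1}\|<\|r_k\|\ \text{ for all }k,\qquad
\lim_{k\to\infty}\frac{\|r_{k+1}\|}{\|r_k\|}=q,\qquad
\inf_k\frac{\gap(\Pi(z_k))}{\|r_k\|}>0 .
\]
In case (ii), the entries of $A$ lie in $[-4,4]$ and $\delta(A)\ge1/\sqrt2$ for every $\sigma$.
\end{theorem}

Every step passes the residual-decrease test in Algorithm~2 of \citet{Yang}. In case (ii), the Newton method needs on the order of $\sigma^{-2}$ steps per digit of accuracy. The first-order method of \citet{Gilpin} needs $O(\|A\|/\delta(A))=O(1)$.

\begin{remark}
The proof of Theorem~4 in \citet{Yang} uses a quadratic bound on the linearization error with one constant for all pairs of nearby points (their Condition~2). Strong semi-smoothness gives such a bound only around a fixed base point. The uniform version fails at a kink: for $\max\{\cdot,0\}$ and the points $\pm t$, the error is $|t|$. Their random test games are unaffected, since these almost surely have a unique equilibrium.
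\end{remark}

\subsection{Undecidability of the Quadratic Phase}
The selection rule \eqref{eq:select} can branch on the sign of a linear form, and projections can rescale coordinates by different factors. These two operations suffice to run a machine.

\begin{theorem}\label{thm:machine}
From a machine one can compute an integer matrix $A$ and points $\hat z(N,t)$, rational for rational $t$, with the following property. For all $\gamma,\bar\theta>0$ there are $t_0,C>0$ such that, for every input $N$ and every $0<t\le2^{-N}t_0$, the point $\hat z(N,t)$ is a strategy profile with gap at most $Ct$. Every run started at its lift converges and satisfies
\begin{align}
\tfrac1{50}\|r_k\|\le\|r_{k+1}\|&\le\tfrac9{10}\|r_k\|\quad\text{and}\quad r_k\ne0&&\text{for }k<T(N),\label{eq:before}\\
\|r_{k+1}\|&\le C\|r_k\|^2&&\text{for }k\ge T(N).\label{eq:after}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:undec}
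There is a fixed integer matrix $A$ such that, for every $\gamma>0$, every constant damping coefficient $\theta>0$ and every $\epsilon>0$, the following problem is undecidable: given a rational profile with gap at most $\epsilon$, is the run from its lift quadratic? The same holds with ``superlinear'' in place of ``quadratic''. Among the quadratic runs, the first $k$ with $\|r_{k+1}\|<\|r_k\|/50$ is not bounded by any computable function of the profile.
\end{corollary}

These warm starts can also be produced by the hybrid itself. We use PRM$^+$ from the uniform profile, with the last loss as prediction and with quadratic averaging, so that the $l$-th profile has weight $l^2$ and the uniform profile is the first. Updates may be simultaneous or alternate in a fixed order.

\begin{corollary}\label{cor:hybrid}
Fix a machine, a rational $\gamma>0$ and $\bar\theta>0$. From $N$ one can compute a rational matrix $A_N$, of size independent of $N$, with the following property. For every sufficiently late switching time, every run from the lifted PRM$^+$ average converges and decreases the residual at each step. It is quadratic if $T(N)<\infty$, and it is not superlinear otherwise. Hence it is undecidable, given a payoff matrix, whether the hybrid is quadratic for all sufficiently small switching thresholds.
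\end{corollary}

\begin{remark}
These results concern the iteration \eqref{eq:ssn}, not the difficulty of solving the games. In the games of Corollary~\ref{cor:hybrid}, the last iterate of PRM$^+$ is exact after one round, although the average passed to the Newton phase is not. We do not know whether it is decidable that \emph{all} runs near the solution set of a given game are quadratic.
\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
Since $F$ is skew-symmetric, $\Omega=(I+\gamma F)^{-1}(I-\gamma F)$ is orthogonal. Expanding gives $I-2G=\Omega(2P-I)$, so $I-2G$ is orthogonal. This proves (i).

By (i), $G$ is unitarily diagonalizable, and each nonzero eigenvalue $\lambda$ has nonnegative real part. Hence $|\lambda+\mu|\ge|\lambda|\ge1/\Gamma$, and (ii) follows from
\[
\Bigl|\frac{\mu}{\lambda+\mu}\Bigr|\le\Gamma\mu,\qquad
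\Bigl|\frac{\mu}{\lambda+\mu}-\frac\mu\lambda\Bigr|=\frac{\mu^2}{|\lambda||\lambda+\mu|}\le\Gamma^2\mu^2 .
\]
Finally, $(I-P+\gamma FP)d=d-(I-\gamma F)Pd=(I-\gamma F)(p-Pd)$. Thus $Gd=\Omega(p-Pd)$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Every cell containing $z_k$ contains $w$, so its matrix maps $z_k-w$ to $r_k$. The same is true of the convex combination $G_k$. Substituting into \eqref{eq:ssn} gives the formula for $z_{k+1}-w$, which can be rewritten as
\[
z_k-z_{k+1}=\mu_k^{-1}G_k(z_{k+1}-w).
\]
By Lemma~\ref{lem:jac}(i), $G_k+G_k^\top$ is positive semidefinite. So $\langle z_k-z_{k+1},z_{k+1}-w\rangle\ge0$, which is the inequality in (i).

In (ii), the cell contains $w$ because $w$ traps $z_{k+1}$. Hence
\[
r_{k+1}=G_k(z_{k+1}-w)=\mu_k(G_k+\mu_kI)^{-1}r_k .
\]
The vector $r_k$ lies in the range of the normal matrix $G_k$, so it is orthogonal to $\ker G_k$. Lemma~\ref{lem:jac}(ii) gives $\|r_{k+1}\|\le\Gamma\mu_k\|r_k\|$.
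\end{proof}

\subsection{Proofs for Sections 3.1 and 3.2}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
There are $\epsilon_1,H_1>0$ with the following property: if $w\in Z^*$ is within distance $t\le\epsilon_1$ of every cell in some family, then some $w'\in Z^*$ with $\|w'-w\|\le H_1t$ lies in all of them. Indeed, there are finitely many families. Those with no common point in the compact set $Z^*$ are excluded by taking $\epsilon_1$ small. For the others, the distance to a nonempty intersection of polyhedra is at most a constant times the largest distance to one of them \citep{Hoffman}.

Let $M$ be the number of cells, $H=(1+H_1)^M$ and $\epsilon_0=\epsilon_1/H$. Start with the point $w\in Z^*$ nearest to $z$. If $w$ does not trap $z$, then some cell not containing $w$ is within distance $\|z-w\|$ of $w$. Apply the property to this cell together with all cells containing $w$. The resulting $w'$ lies in strictly more cells, and $\|z-w'\|\le(1+H_1)\|z-w\|$. This replacement can occur at most $M$ times, and all distances involved are at most $H\,\dist(z,Z^*)\le\epsilon_1$. The last point traps $z$.
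\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemmas~\ref{lem:near} and~\ref{lem:trap}, $\dist(z_k,Z^*)\le H\epsilon$ for all $k$. Choose $\epsilon$ so small that Lemma~\ref{lem:near} and \eqref{eq:eb} apply at this distance and $\bar\theta H\epsilon\le1$. Then $\mu_j\le1$, so $\|r_j\|\le2\|z_{j+1}-z_j\|$ for all $j$.

Each $z_k$ is trapped by some $w_k$ with $\|z_k-w_k\|\le(H/\tau)\|r_k\|$. Summing the inequality of Lemma~\ref{lem:trap}(i) over $j\ge k$, with $w=w_k$, gives
\[
S_k:=\sum_{j\ge k}\|r_j\|^2\le4\|z_k-w_k\|^2\le\frac{4H^2}{\tau^2}\|r_k\|^2=\frac{4H^2}{\tau^2}(S_k-S_{k+1}).
\]
Hence $S_{k+1}\le q^2S_k$ with $q^2=1-\tau^2/(4H^2)$, and $\|r_k\|\le(2H/\tau)q^k\|r_0\|$. For $j\ge k$ we also have
\[
\|z_j-z_k\|\le2\|z_k-w_k\|\le(2H/\tau)\|r_k\| .
\]
So the run converges to a zero $z_\infty$, and the upper bound holds with $C=4H^2/\tau^2$. The lower bound is the Lipschitz property of $R$.

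The lift of a strictly complementary equilibrium satisfies \eqref{eq:cell} strictly for both players, so it lies in only one cell. Since $z_\infty$ traps all late iterates, Lemma~\ref{lem:trap}(ii) gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We have $z^*=(x^*-\gamma a_0,\ e_0+\gamma A^\top x^*)$. Both projection thresholds at $z^*$ are zero, and the only coordinates equal to their threshold are the tied columns. This identifies the cells containing $z^*$.

(i) For $J=\{0\}\cup K$, the column threshold of $z^*+d$ is $\alpha_J=d_0^y+\vartheta_K(d)$. So the weak form of \eqref{eq:select} is exactly the part of \eqref{eq:cell} that concerns tied columns. When it holds, $\vartheta_K(d)$ solves
\[
\vartheta=\sum_{j\in\mathcal T}[h_j(d)-\vartheta]_+ .
\]
This equation has a unique solution, which is nonnegative. The point $z^*+d$ lies in some cell $K'$ containing $z^*$. If the weak inequalities hold for $K$, then $\vartheta_K(d)=\vartheta_{K'}(d)$, so the remaining inequalities of cell $K$ coincide with those of cell $K'$ and hold too. If the inequalities are strict, then $K'=K$.

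(ii) Write $d=(I-\gamma F)p$. By Lemma~\ref{lem:jac}(iii), $G_Kd=0$ exactly when $Pp=p$ and $PFp=0$. The first condition says that $p=(u,y')$, where $u\in U$ and $y'$ is supported on $\{0\}\cup K$ with sum zero. The second says that $Ay'\perp U$ and that $A^\top u$ is constant on $\{0\}\cup K$. Since $a_0\perp U$, independence forces $y'=0$, and the constant is $a_0^\top u=0$.

(iii) Apply Lemma~\ref{lem:jac}(iii) with $p=(u,0)$.

(iv) By (i), $G_k=G_K$. Combine Lemmas~\ref{lem:trap}(i) and~\ref{lem:jac}(ii) with $\mu_k\le\bar\theta\|d_k\|$. If $r_k=0$, then $d_{k+1}=d_k=E_Kd_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
In both cases, the uniform $x^*$ and $e_0$ form an outside-option equilibrium at which all nonzero columns are tied.

In case (i), let $u_+=(1,0,-1)$, $u_-=(0,1,-1)$, $K_+=\{1\}$ and $K_-=\{2\}$. Then $A^\top u_\pm$ equals $3$ on $K_\pm$ and is zero elsewhere. Hence
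\[
\langle Lu_+,Lu_-\rangle=1,\qquad\|Lu_\pm\|^2=2+9\gamma^2 .
\]
In case (ii), let $u_\pm=f_3\pm\sigma f_1$, and let $K_\pm$ consist of the two columns containing $\pm f_1$. Then $A^\top u_\pm$ equals $8\sigma$ on $K_\pm$ and is zero elsewhere. Hence
\[
\langle Lu_+,Lu_-\rangle=4(1-\sigma^2),\qquad\|Lu_\pm\|^2=4(1+\sigma^2)+128\gamma^2\sigma^2 .
\]
Put $\ell_\pm=Lu_\pm/\|Lu_\pm\|$. In both cases $\langle\ell_+,\ell_-\rangle=q$, and $\ell_\pm$ selects $K_\pm$. Lemma~\ref{lem:proj}(ii) and (iii) give
\[
\ker G_{K_\pm}=\R\ell_\mp,\qquad\|G_{K_+}\ell_+\|=\|G_{K_-}\ell_-\|>0 .
\]
Let $\mathcal O_\pm$ be the set of $d$ with $0<\|d\|<\eta'$ and $\bigl\|d/\|d\|-\ell_\pm\bigr\|<\eta$. Choose $\eta$ small, and then $\eta'$ much smaller. Every $d_k\in\mathcal O_\pm$ selects $K_\pm$, so Lemma~\ref{lem:proj}(iv) gives
\[
d_{k+1}=\langle d_k,\ell_\mp\rangle\ell_\mp+O(\|d_k\|^2),\qquad
\bigl|\langle d_k,\ell_\mp\rangle/\|d_k\|-q\bigr|<\eta .
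\]
It follows that $d_{k+1}\in\mathcal O_\mp$, and that its direction is within $O(\|d_k\|)$ of $\ell_\mp$. Since $r_k=G_{K_\pm}d_k$, both $\|d_{k+1}\|/\|d_k\|$ and $\|r_{k+1}\|/\|r_k\|$ equal $q+O(\eta)$. They are therefore bounded away from $0$ and $1$. Thus $d_k\to0$, the errors in direction tend to zero, and both ratios tend to $q$.

The value of the game is zero. So, writing $x_k$ for the row strategy of $\Pi(z_k)$,
\[
\gap(\Pi(z_k))\ge\max_ja_j^\top(x_k-x^*)\ge c\|d_k\|\ge c\|r_k\|
\]
for a constant $c>0$. The open set $z^*+\mathcal O_+$ contains the lift of $(x^*+tu_+,e_0)$ for all small $t>0$.

It remains to bound $\delta(A)$ in case (ii). The strategy $\hat x=(0,0,\frac12,\frac12)$ has $a_j^\top\hat x\le-1$ for all $j\ge1$. Given $(x,y)\in\mathcal S$, put $g=\max_ja_j^\top x\ge0$ and $x'=(x+g\hat x)/(1+g)$. Then $(x',e_0)$ is an equilibrium, $\|x-x'\|\le\sqrt2g$, and $\|y-e_0\|\le\sqrt2(1-y_0)$. On the other hand,
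\[
\gap(x,y)\ge g-\hat x^\top Ay\ge g+1-y_0 . \qedhere
\]
\end{proof}

\subsection{Proofs for Section 3.3}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
\emph{Step 1: moves as projections.}
Let $D=3(|Q|+1)$. Denote the standard basis of $\R^D$ by $e^i_*$ and $e^i_s$, for $i\in\{0,1,2\}$ and $s\in Q$. Put
\[
v^i_s=e^i_*+b^i_se^i_s,\qquad m^i_s=\|v_s^i\|^{-2}\in\{\tfrac15,\tfrac1{10}\},\qquad V_s=\mathrm{span}\{v_s^0,v_s^1,v_s^2\},
\]
where $b^i_s\in\{2,3\}$ is chosen as follows.
\begin{itemize}
\item If $s$ increments counter $i$, then $b_s^i=3$ and the other two values are $2$.
\item If $s$ decrements counter $i$, then $b_s^i=2$ and the other two values are $3$.
\item If $s$ has no effect, all three values are $2$.
\end{itemize}
The \emph{code} of the configuration $(s,\nu_1,\nu_2)$ is $v_s^0+2^{-\nu_1}v_s^1+2^{-\nu_2}v_s^2$. Its norm is less than $6$. For $s'\ne s$ we have $\langle v_s^i,v_{s'}^i\rangle=1$, so the orthogonal projection onto $V_{s'}$ acts by
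\begin{equation}\label{eq:move}
\sum_ic_iv_s^i\ \longmapsto\ \sum_im_{s'}^ic_iv_{s'}^i .
\end{equation}
If $s'$ is the next state of the machine, this maps the current code to $m_{s'}^0$ times the next code.

\emph{Step 2: guards.}
Define linear forms
\[
\chi_s^i(v)=\langle v,e^i_s\rangle/b_s^i,\qquad \phi(v)=\langle v,e^0_*\rangle-\sum_{s\in Q}\chi_s^0(v).
\]
The form $\phi$ vanishes on every $V_s$, and $\chi_s^i$ vanishes on $V_{s'}$ for $s'\ne s$. The \emph{guards} are
\[
g_{s,0}=4\chi_s^{i(s)}-3\chi_s^0-\phi,\qquad g_{s,+}=3\chi_s^0-4\chi_s^{i(s)}-\phi\qquad(s\ne\mathsf h),
\]
and $g_{\mathsf h}=\chi^0_{\mathsf h}$. At any code, the guard belonging to the current state and the true outcome of its test has a value in $[1,3]$. We call it the correct guard. All other guards are nonpositive there.

For $o\in\{0,+\}$, the nonzero form $g=g_{s,o}$ vanishes on $V_{s^o}$. Extend it to a basis $g,\zeta_2,\dots,\zeta_{D-3}$ of the forms vanishing on $V_{s^o}$, with each $\zeta_l$ rational and of norm at most $1/(600D)$. The \emph{group} of $g$ consists of $g$ and the forms $g+\zeta_l$. These are linearly independent, and their common kernel is $V_{s^o}$. The group of $g_{\mathsf h}$ consists of $g_{\mathsf h}$ alone. On vectors of norm at most $6$, every member of a group is within $1/(100D)$ of its guard.

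\emph{Step 3: the game.}
Multiply all members of all groups by one positive integer, so that they become integer vectors $\beta$. The game has $2D$ rows and the following columns:
\begin{itemize}
\item the zero column $a_0$;
\item a column $(\beta,-\beta)$ for each $\beta$, where column $1$ belongs to $g_{\mathsf h}$;
\item a column $(\pi\beta,-\pi\beta)-\one$ for each $\beta$ and each signed permutation matrix $\pi\ne I$.
\end{itemize}
With $x^*$ uniform, $(x^*,e_0)$ is an outside-option equilibrium. Its tied columns are those of the second kind. The columns of the third kind make the lift isotropic. Indeed, write $\beta_j$ for the vector $\beta$ or $\pi\beta$ that defines column $j\ge1$. By symmetry,
\begin{equation}\label{eq:iso}
\sum_j\beta_j=0,\qquad\sum_j\beta_j\beta_j^\top=\lambda I\quad\text{for some }\lambda>0 .
\end{equation}
Hence $\Lambda v:=L(v,-v)$ satisfies $\|\Lambda v\|^2=(2+4\gamma^2\lambda)\|v\|^2$, so $\Lambda$ is a multiple of an isometry.

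The space $U$ is the orthogonal sum of $\{(v,-v)\}$ and $U'=\{(v,v):\one^\top v=0\}$, and $A^\top$ vanishes on $U'$. Thus $L(U')$ is orthogonal to the range of $\Lambda$, and by Lemma~\ref{lem:proj}(iii) it lies in every $\ker G_K$. As the matrices $G_K$ are normal, a run trapped by $z^*$ with $d_0\perp L(U')$ has $d_k\perp L(U')$ for all $k$. If $K$ is the group of $g_{s,o}$, Lemma~\ref{lem:proj}(ii) then shows that $E_Kd_k$ is the orthogonal projection of $d_k$ onto $\Lambda V_{s^o}$.

Let $\bar v$ be a code, let $g\in[1,3]$ be the value of its correct guard, and let $K$ be the group of that guard. For tied $j$, the number $h_j(\Lambda\bar v)$ is a fixed constant $\omega>0$ times the value of the corresponding unscaled form. Since $1\le|K|<D$, at $d=\Lambda\bar v$ we have
\begin{equation}\label{eq:margin}
\frac{h_j-\vartheta_K}{\omega}\ge\frac1D-\frac{2}{100D}\quad(j\in K),\qquad
\frac{\vartheta_K-h_j}{\omega}\ge\frac12-\frac2{100D}\quad(j\in\mathcal T\setminus K).
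\end{equation}
So $\Lambda\bar v$ selects $K$, with a margin that is uniform over all codes. By Lemma~\ref{lem:proj}(iii), $\|G_K\Lambda\bar v\|/\omega$ is within $0.01$ of $g\sqrt{|K|/(|K|+1)}$. Therefore
\begin{equation}\label{eq:res}
0.69\,\omega\le\|G_K\Lambda\bar v\|\le3.01\,\omega .
\end{equation}

\emph{Step 4: the run follows the machine.}
Let $s_k$ and $\bar v_k$ be the state and the code after $k$ moves on input $N$, and write $T=T(N)$. Define
\[
\hat z(N,t)=\bigl(x^*+t(\bar v_0,-\bar v_0),\ e_0\bigr).
\]
For small $t$ this is a profile with gap $O(t)$, its lift is trapped by $z^*$, and $d_0=t\Lambda\bar v_0$. Theorem~\ref{thm:linear} gives convergence. Put $\eta=2^Nt\le t_0$. From here on, all constants depend only on $A$, $\gamma$ and $\bar\theta$, and $t_0$ is chosen last.

Let $\bar c_{k,i}$ be the coefficients obtained from $t\bar v_0$ by $k$ exact moves \eqref{eq:move}. Then $\sum_i\bar c_{k,i}v^i_{s_k}=\bar c_{k,0}\bar v_k$, and
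\begin{equation}\label{eq:size}
2^{-N}t\,10^{-k}\le\bar c_{k,i}\le\bar c_{k,0}\le t\,5^{-k}.
\end{equation}
The errors caused by damping will have size $t^225^{-k}$, which decays faster than the smallest coefficient. Precisely, we claim that for every finite $k\le T$,
\begin{equation}\label{eq:ind}
d_k=\Lambda\sum_ic_{k,i}v_{s_k}^i+\varepsilon_k,\qquad
\|\varepsilon_k\|\le C_1t^225^{-k},\qquad
\Bigl|\frac{c_{k,i}}{\bar c_{k,i}}-1\Bigr|\le10C_1\eta\sum_{l=0}^{k-1}\Bigl(\frac25\Bigr)^l .
\end{equation}
This holds for $k=0$. Suppose that it holds for $k$. If $20C_1t_0\le1$, then \eqref{eq:size} gives $\|d_k\|\le C_0t5^{-k}$ with $C_0$ independent of $C_1$. It also gives
\begin{equation}\label{eq:close}
d_k=\bar c_{k,0}\bigl(\Lambda\bar v_k+O(\eta)\bigr).
\end{equation}
By \eqref{eq:margin}, $d_k$ selects the group $K$ of the correct guard.

If $k<T$, define $c_{k+1,i}$ by $E_Kd_k=\Lambda\sum_ic_{k+1,i}v^i_{s_{k+1}}$, and put $\varepsilon_{k+1}=d_{k+1}-E_Kd_k$. Lemma~\ref{lem:proj}(iv) gives the required bound on $\varepsilon_{k+1}$ provided $C_1\ge25\bar\theta\Gamma C_0^2$. By \eqref{eq:move} and $\|\Lambda v_s^i\|\ge1$,
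\[
|c_{k+1,i}-m^i_{s_{k+1}}c_{k,i}|\le\|\varepsilon_k\|\le10C_1\eta\,(2/5)^k\,\bar c_{k+1,i}.
\]
Dividing by $\bar c_{k+1,i}=m^i_{s_{k+1}}\bar c_{k,i}$ completes the induction.

For $k<T$, \eqref{eq:res} and \eqref{eq:close} now show that $r_k\ne0$ and that $\|r_{k+1}\|/\|r_k\|$ is within $O(\eta)$ of the interval
\[
\Bigl[\frac1{10}\cdot\frac{0.69}{3.01},\ \frac15\cdot\frac{3.01}{0.69}\Bigr]\subset\Bigl(\frac1{50},\frac9{10}\Bigr).
\]
This proves \eqref{eq:before}.

\emph{Step 5: at halting, only one tie remains.}
Suppose that $T<\infty$. Write $\bar c=\bar c_{T,0}$, $B=G_{\{1\}}$ and $B_0=G_\emptyset$. Let $\ell$ be the unit vector in the direction $-\Lambda e^0_{\mathsf h}$. By Lemma~\ref{lem:proj}(ii), $\ker B_0$ is the orthogonal sum of $\ker B$ and $\R\ell$. Also $h_1(\ell)<0$.

The vector $d_T$ selects $\{1\}$. Put $w=z^*+E_{\{1\}}d_T$ and $\xi_j=z_{T+j}-w$. By \eqref{eq:close},
\[
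w-z^*=\bar c\bigl(\Lambda v^\sharp+O(\eta)\bigr),\qquad v^\sharp=\bar v_T-b^0_{\mathsf h}e^0_{\mathsf h},
\]
and $\xi_0$ is a positive multiple of $-\ell+O(\eta)$. We have $\|v^\sharp\|<6$, $\phi(v^\sharp)=1$, and $\chi_s^i(v^\sharp)=0$ for $s\ne\mathsf h$. So every guard other than $g_{\mathsf h}$ equals $-1$ at $v^\sharp$. Consequently
\[
h_1(w-z^*)=0,\qquad h_j(w-z^*)\le-\omega\bar c/2\quad(j\in\mathcal T\setminus\{1\}).
\]
By Lemma~\ref{lem:proj}(i), $w$ lies in exactly the cells $\{1\}$ and $\emptyset$, so $R(w)=BE_{\{1\}}d_T=0$. Near $z^*$, the form $h_j$ is nonnegative on every cell $K$ with $j\in K$. Hence $\rho(w)$ is at least a constant times $\bar c$.

Since $\xi_1=\mu_T(B+\mu_TI)^{-1}\xi_0=O(\bar c^2)$, the point $w$ traps $z_{T+1}$ and all later iterates. A point $w+\xi$ trapped by $w$ lies only in cell $\{1\}$ if $h_1(\xi)>0$, and only in cell $\emptyset$ if $h_1(\xi)<0$.

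\emph{Step 6: the run leaves the last tie.}
We need two facts about $B$. The first is that
\begin{equation}\label{eq:sign}
h_1(\xi)\text{ is a fixed negative multiple of }\langle\ell,B\xi\rangle .
\end{equation}
Indeed, $B-B_0$ vanishes on $\ker h_1$ by continuity of $R$, and $B_0^\top\ell=0$ by normality. So $\xi\mapsto\langle\ell,B\xi\rangle$ is a multiple of $h_1$. The sign follows from $\langle\ell,B\ell\rangle=\|B\ell\|^2>0>h_1(\ell)$.

For the second, Lemma~\ref{lem:jac}(i) shows that on $(\ker B)^\perp$ the inverse of $B$ is $I+W$ with $W$ skew-symmetric. We claim that
\begin{equation}\label{eq:kappa}
\kappa:=\|W\ell\|^2>1 .
\end{equation}
Write $\ell=Lu$ and $\xi=(I+W)\ell$. Let $P$ be the projector of cell $\{1\}$, so that the column block of $P\xi$ is $a(e_1-e_0)$ for some $a\in\R$. The equation $B\xi=\ell$ reads $(I-P+\gamma FP)\xi=(I+\gamma F)\ell$. Its inner product with $(u,0)$ is
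\[
a\,h_1(\ell)=\langle Lu,\ell\rangle=1 .
\]
Now $h_1(\ell)=\gamma a_1^\top u$ is one coordinate of the unit vector $\ell$, and $u\ne0$. So $|h_1(\ell)|<1$ and $|a|>1$. Hence $1+\kappa=\|\xi\|^2\ge2a^2>2$, which proves \eqref{eq:kappa}.

The numbers $p_j=\langle\ell,(I+W)^j\ell\rangle$ therefore satisfy
\[
p_0=p_1=1,\qquad p_2=1-\kappa<0,\qquad p_3=1-3\kappa<0 .
\]
Let $1\le j\le3$, and suppose that steps $T,\dots,T+j-1$ used the matrix $B$. Then $\xi_j\perp\ker B$. By Lemma~\ref{lem:jac}(ii) and $\mu_k=O(\eta)$, the vector $\xi_j$ is a positive multiple of $-(I+W)^j\ell+O(\eta)$. By \eqref{eq:sign}, $h_1(\xi_j)$ has the sign of $p_{j-1}$. It follows inductively that steps $T$, $T+1$ and $T+2$ use $B$, and that step $T+3$ uses $B_0$.

Since $p_3<0$, we have $E_\emptyset\xi_3=a'\ell$ with $a'>0$ comparable to $\|\xi_3\|$. The point $w'=w+a'\ell$ is a zero of $R$ lying only in cell $\emptyset$, and $\rho(w')$ is at least a constant times $a'$. By Lemma~\ref{lem:jac}(ii), $\|z_{T+4}-w'\|=O(\eta a')$. So $w'$ traps $z_{T+4}$, and Lemma~\ref{lem:trap}(ii) gives \eqref{eq:after} for all $k\ge T+3$. For $j=0,1,2$,
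\[
\|r_{T+j+1}\|\le\|\xi_{j+1}\|\le\Gamma\mu_{T+j}\|\xi_j\|\le\bar\theta\Gamma^2\|r_{T+j}\|^2,
\]
because $r_{T+j}=B\xi_j$ and $\xi_j\perp\ker B$. This proves \eqref{eq:after}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
Apply Theorem~\ref{thm:machine} to a machine with an undecidable halting set. Fix a positive rational $t_1\le\min\{t_0,\epsilon/C\}$. The map $N\mapsto\hat z(N,2^{-N}t_1)$ is computable. The corresponding run is uniquely determined, since each of its iterates lies in only one cell. It is quadratic if $T(N)<\infty$. Otherwise $\|r_k\|\ge50^{-k}\|r_0\|>0$ for all $k$, so it is not superlinear. Finally, a computable bound on the first step with ratio below $1/50$ would give, by \eqref{eq:before}, a computable bound on all finite halting times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hybrid}]
We treat simultaneous updates, and alternation with the column player updating first. For the other order, use $-A_N^\top$, which exchanges the players.

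Take the game of Theorem~\ref{thm:machine}, with $m$ columns. Put $\psi_0=0$ and $\psi_j=c\,\beta_j^\top\bar v_0$ for $j\ge1$, where $c>0$ is rational and $\gamma\|\psi\|\le1$. Obtain $A_N$ by appending the row $(A^\top x^*+\psi+Me_0)^\top$, where $M$ is a large integer. There are now $n=2D+1$ rows. After extension by zero, $(x^*,e_0)$ is still an outside-option equilibrium, and $\mathcal T$, $U$ and $L$ are unchanged. The uniform profile $(x^1,y^1)$ satisfies
\begin{equation}\label{eq:row}
A_N^\top(x^1-x^*)=(\psi+Me_0)/n .
\end{equation}

In PRM$^+$, each player keeps a vector $Z$, initially zero. After playing $p$ and observing the loss vector $f$, the player forms $\varrho=\langle f,p\rangle\one-f$, replaces $Z$ by $[Z+\varrho]_+$, and next plays in proportion to $[Z+\varrho]_+$ with the new $Z$.

For large $M$, column $0$ is the only column with an above-average payoff against $x^1$. So the column player moves to $e_0$. By \eqref{eq:iso}, both $A_Ny^1$ and $A_Ne_0$ are constant on the old rows and larger on the new row. So the row player moves to $x^*$. From then on, $\varrho$ is zero on each player's support and nonpositive off it, so neither player moves again. The average after $l$ rounds is therefore
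\[
(x^*,e_0)+t\,(x^1-x^*,\,y^1-e_0),\qquad t=\frac{1}{1^2+\dots+l^2}.
\]
Its gap is positive, since it uses the new row. Thus small thresholds force late switching.

Let $z^*+d$ be the lift of this average. By \eqref{eq:row},
\[
h_j(d)=t\bigl(1+\gamma(\psi_j-M)/n\bigr)<0\qquad(j\in\mathcal T)
\]
for large $M$, so $d$ selects $\emptyset$. Both requirements on $M$ are explicit rational inequalities. Since $(I-\gamma F)^\top(I-\gamma F)=I-\gamma^2F^2$ is block diagonal, every $u\in U$ satisfies
\[
\langle Lu,d\rangle=t\,u^\top(I+\gamma^2A_NA_N^\top)(x^1-x^*)=\frac{t\gamma^2}{n}\langle A_N^\top u,\psi\rangle .
\]
This vanishes for $u\in U'$. By \eqref{eq:iso}, it equals $2c\lambda t\gamma^2\langle v,\bar v_0\rangle/n$ for $u=(v,-v)$. Hence $d\perp L(U')$, and $E_\emptyset d=t'\Lambda\bar v_0$, where $t'$ is a fixed positive multiple of $t$. The same formula gives $\|E_\emptyset d\|\le t/n$.

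By Lemma~\ref{lem:proj}(iv), the first Newton step leads to $z^*+t'\Lambda\bar v_0+O(t^2)$. The residual there is at most $t/n+O(t^2)$. The initial residual is at least $t\|y^1-e_0\|\ge t/2$ by Lemma~\ref{lem:jac}(iii), so this step decreases it.

The new iterate satisfies \eqref{eq:ind} for $k=0$, with $t'$ in place of $t$, once $C_1$ is enlarged. Steps 3 to 6 of the proof of Theorem~\ref{thm:machine} now apply to $A_N$ for all small $t$, with constants depending on $A_N$. They give \eqref{eq:before} and \eqref{eq:after} with the index shifted by one, and the corollary follows.
\end{proof}

\end{document}
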